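# Optimal rates for the sieve bootstrap of nonlinear estimators in linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bühlmann (1997) proved that the autoregressive sieve bootstrap is consistent for smooth functions of means of an invertible linear process with i.i.d. innovations. We determine the rate of convergence in Kolmogorov distance when the function has a Lipschitz derivative and the limit law is non-degenerate. If the moving-average coefficients satisfy $\sum j^r|\psi_j|<\infty$, $r\ge1$, and the innovations have enough moments, a suitable order gives the error $O_P(n^{-r/(2r+1)})$. For estimators that are sensitive to location at Gaussian white noise, no method has a better worst-case rate. For location-invariant estimators with some extra smoothness, the error is $O_P(n^{-1/2})$. Rates under fewer moments are also given.

For the location-sensitive estimators, again with enough moments, the AIC over orders up to about $n^{1/3}$ has the exact worst-case rate $n^{-r/(2r+2)}$ and is therefore not optimal. A modified rule attains the optimal rate up to a power of $\log\log n$ without knowledge of $r$. This loss is unavoidable for adaptation over an interval of values of $r$.

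*Keywords:* adaptation; Akaike information criterion; AR($\infty$); Berry–Esseen bound; linear process; minimax rate; resampling

## 1. Introduction

The sieve bootstrap fits a long autoregression to a time series and drives it with resampled residuals. It goes back to Kreiss (1992) and Bühlmann (1997), and it is the main competitor of the blockwise bootstrap of Künsch (1989). Its appeal is that it should become more accurate as the dependence becomes weaker.

Bühlmann (1997, Theorem 3.2) quantified this for the variance of the sample mean. For the general class of functions of means, his Theorem 3.3 gives consistency without a rate. In Section 3.4 he also left open whether the Akaike information criterion (AIC), which is efficient for prediction and for global spectral loss (Shibata 1980; 1981), is optimal for the bootstrap.

Later work has mostly gone in two directions. The first widens the range of consistency. Bickel and Bühlmann (1999) treat empirical processes. Kreiss, Paparoditis and Politis (2011) identify the bootstrap limit for nonlinear processes, for orders $o((n/\log n)^{1/4})$ and without a rate. The second concerns higher-order accuracy. Choi and Hall (2000) study studentized and calibrated intervals, and Poskitt, Grose and Martin (2015) study statistics standardized by their exact covariance, assuming conditions for an Edgeworth expansion. Standardizing removes the error in the bootstrap variance, which is the leading error in the setting of Bühlmann's theorem. For that setting Poskitt (2008) states a Mallows-distance rate close to $n^{-1/2}$ under martingale difference innovations, but Kreiss *et al.* (2011, Example 3.2) give a counterexample to his theorem. To our knowledge the optimal rate has not been determined.

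We show that the rate depends on whether the estimated parameter reacts to a shift of the series. Take i.i.d. innovations with enough moments, $\sum j^r|\psi_j|<\infty$ with $r\geq 1$, and the regularity conditions of Section 3.1. If the parameter reacts to a shift, the bootstrap has to estimate the transfer function at frequency zero, and the optimal rate is $n^{-r/(2r+1)}$. If it does not, the rate is $n^{-1/2}$ for a wide range of orders. For the mean, the variance part of the first rate is familiar from autoregressive spectral estimation (Berk 1974). What is new is the rate for the distribution of every estimator in the class, the dichotomy, the lower bounds, and the analysis of data-driven orders.

Section 2 fixes the procedure and the loss. Section 3 states the results, and Section 4 contains the proofs.

## 2. The sieve bootstrap and its error

We observe $X_1,\dots,X_n$ from
$$X_t=\mu+\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \psi_0=1,$$
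where the $\varepsilon_t$ are i.i.d. with centred law $F$ and variance $\sigma^2$. Put $\Psi(z)=\sum\psi_jz^j$ and $\Phi(z)=1/\Psi(z)=\sum\phi_jz^j$. We call $M=(\mu,\Psi,F)$ the *model*.

Let $\hat R(k)=n^{-1}\sum_{t=1}^{n-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X)$. The Yule–Walker polynomial $\hat\Phi_p(z)=\sum_{j=0}^p\hat\phi_{j,p}z^j$ and the innovation variance $\hat\sigma_p^2$ are defined by
$$\hat\phi_{0,p}=1,\qquad \sum_j\hat\phi_{j,p}\hat R(k-j)=0\quad(1\le k\le p),\qquad \hat\sigma_p^2=\sum_j\hat\phi_{j,p}\hat R(j).$$
Unless the sample is constant, an event that will be negligible, $\hat\Phi_p$ has no zeros in $|z|\le1$. Let $\hat F$ be the empirical law of the residuals $\sum_j\hat\phi_{j,p}(X_{t-j}-\bar X)$, $p<t\le n$, after centring. The bootstrap process is the stationary linear process with model $M^*=(\bar X,1/\hat\Phi_p,\hat F)$.

Write $\mathbf X_t=(X_t,\dots,X_{t+m-1})^{\mathsf T}$ and $N=n-m+1$. For measurable $g:\mathbb R^m\to\mathbb R^q$ and $f:\mathbb R^q\to\mathbb R^{\tilde q}$, consider
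$$T_n=f\Big(N^{-1}\sum_{t=1}^Ng(\mathbf X_t)\Big),\qquad \theta=\mathrm E\,g(\mathbf X_1).$$
Let $H_n^M$ be the distribution function of $n^{1/2}(T_n-f(\theta))$ under $M$. The error of the bootstrap is
$$\mathcal E_n(p)=\|H_n^{M^*}-H_n^M\|_\infty .$$
Bühlmann's Theorem 3.3 says that $\mathcal E_n(p)=o_P(1)$. A data-driven order is computed once, from the original sample.

## 3. Main results

### 3.1. Assumptions

**Assumption C1.** For an integer $\nu\ge2$, the function $g$ is differentiable and
$$|\nabla g(x)-\nabla g(y)|\le C|x-y|(1+|x|+|y|)^{\nu-2}.$$

**Assumption C2.** Either $g$ is a polynomial of degree at most two, or $\nu\ge3$, $g$ is twice differentiable and
$$|\nabla^2g(x)-\nabla^2g(y)|\le C|x-y|(1+|x|+|y|)^{\nu-3}.$$

Assumption C1 is in force throughout. Bühlmann assumes Lipschitz derivatives of some order $h\ge1$. This implies C1 with $\nu=h+1$, and it implies C2 if $h\ge2$.

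Let $\Sigma=\sum_k\operatorname{cov}(g(\mathbf X_0),g(\mathbf X_k))$, and let $D$ be the Jacobian of $f$ at $\theta$. Fix $r\ge1$, $K\geq 1$ and $s>2\nu$ with $s\neq4\nu$. The class $\mathcal M=\mathcal M(r,s,K)$ consists of the models for which:

- $|\mu|\le K$, $\sigma^2\ge1/K$ and $\mathrm E|\varepsilon_t|^s\le K$;
- $\Psi$ has no zeros in $|z|\le1$, and $\sum_j(1+j)^r(|\psi_j|+|\phi_j|)\le K$;
- on the ball of radius $1/K$ about $\theta$, the Jacobian of $f$ exists, is bounded by $K$ and is $K$-Lipschitz;
- $D\Sigma D^{\mathsf T}\ge I/K$.

By Wiener's lemma, the second condition holds for some $K$ whenever $\Psi$ is zero-free and $\sum j^r|\psi_j|<\infty$. A bound holds *uniformly* if it holds along every sequence of models in the class. We put
$$\gamma=\min\Big(\frac12,\,1-\frac{2\nu}s\Big),\qquad \omega_p=(p/n)^{1/2}+p^{-r},\qquad \beta=D\,\mathrm E[\nabla g(\mathbf X_1)]\,\mathbf 1,$$
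where $\mathbf 1=(1,\dots,1)^{\mathsf T}$. The vector $\beta$ is the derivative of $f(\theta)$ with respect to $\mu$. It vanishes for autocovariances, autocorrelations, partial autocorrelations, Yule–Walker coefficients and central moments.

The next assumption is used only for lower bounds. It does not depend on $r$.

**Assumption D.** The class $\mathcal M(r,s,K/2)$ contains an i.i.d. Gaussian model $M_0$ for which $\beta\ne0$.

### 3.2. Rates for a class of nonlinear estimators

**Theorem 3.1.** *Let $p=p(n)\to\infty$ with $p=O(n^{1/3})$. The following hold uniformly over $\mathcal M(r,s,K)$.*

(i) $\mathcal E_n(p)=O_P(\omega_p+n^{-\gamma})$.

(ii) *Under Assumption C2,* $\mathcal E_n(p)=O_P(|\beta|\,\omega_p+p^{-2r}+n^{-\gamma})$.

The choice $p\asymp n^{1/(2r+1)}$ gives the rate $n^{-r/(2r+1)}+n^{-\gamma}$. If $\beta=0$ and C2 holds, every order between $n^{1/(4r)}$ and $n^{1/3}$ gives $n^{-\gamma}$, which equals $n^{-1/2}$ for $s>4\nu$.

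*Remark.* Bühlmann requires $s=2(h+2)$ and $p=o((n/\log n)^{1/4})$. We allow any $s>2(h+1)$ and larger orders. The Lipschitz derivative of $f$ and the non-singular limit are needed only for the rate. Indeed, Lemma 4.7(i) and Lemma 4.5, applied to the vector $S+Z$ in the proof of Corollary 4.6, do not involve $f$. They show that the bootstrapped means have the correct normal limit. The delta method then gives $\mathcal E_n(p)=o_P(1)$ whenever $f$ is continuously differentiable near $\theta$ and $D\Sigma D^{\mathsf T}$ has a positive diagonal.

### 3.3. Lower bounds

Call $\delta_n$ a *lower rate* on $\mathcal M$ if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat H}\ \sup_{M\in\mathcal M}\ \mathbb P_M\big[\|\hat H-H_n^M\|_\infty>c\,\delta_n\big]>0 .$$
The infimum is over all estimators based on $X_1,\dots,X_n$, whether they resample or not.

**Theorem 3.2.**

(i) *Under Assumption D, $n^{-r/(2r+1)}$ is a lower rate on $\mathcal M(r,s,K)$.*

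(ii) *Let $T_n$ be the $\nu$th sample moment or the $\nu$th central sample moment, and let $K$ be large. Then $n^{-\gamma}$ is a lower rate on $\mathcal M(r,s,K)$.*

Thus the sieve bootstrap is minimax rate optimal for every estimator satisfying Assumption D, provided $s\ge2\nu(2r+1)/(r+1)$. For the $\nu$th moment the minimax rate is $n^{-r/(2r+1)}+n^{-\gamma}$, and for the central moment it is $n^{-\gamma}$, for all admissible $r$ and $s$. We do not claim that $n^{-\gamma}$ is a lower rate for every estimator.

### 3.4. Choice of the order

Let $\bar p$ be the largest power of two not exceeding $n^{1/3}$. Let $\hat p_{\rm AIC}$ minimize $\log\hat\sigma_p^2+2p/n$ over $0\le p\le\bar p$.

**Theorem 3.3.**

(i) *Uniformly over $\mathcal M(r,s,K)$,* $\ \mathcal E_n(\hat p_{\rm AIC})=O_P(n^{-r/(2r+2)}+n^{-\gamma})$.

(ii) *Under Assumption D there are $c>0$ and a sequence of Gaussian models in $\mathcal M(r,s,K)$ along which*
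$$\mathbb P[\mathcal E_n(\hat p_{\rm AIC})>c\,n^{-r/(2r+2)}]\to1 .$$

(iii) *Under Assumption C2, every data-driven order $\hat p\in[\hat p_{\rm AIC},\bar p]$ satisfies $\mathcal E_n(\hat p)=O_P(n^{-\gamma})$, uniformly over the models in $\mathcal M(r,s,K)$ with $\beta=0$.*

In the minimax sense, part (ii) answers Bühlmann's question in the negative. The AIC discards blocks of coefficients that are individually somewhat smaller than $n^{-1/2}$. If these coefficients have a common sign, their sum matters at frequency zero.

The defect can be repaired by the method of Lepski (1990). Put $\ell_n=(\log\log n)^{1/2}$. Let $\tilde p$ be the smallest power of two $p\in[\hat p_{\rm AIC},\bar p]$ such that
$$\big|\hat\Phi_p(1)/\hat\Phi_k(1)-1\big|\le11\,\ell_n(k/n)^{1/2}\quad\text{for all powers of two }k\in[p,\bar p].\tag{3.1}$$
This rule does not depend on $r$, $s$, $K$, $f$ or $g$.

**Theorem 3.4.** *Let $1\le r_1<r_2<\infty$ and $\delta_n(r)=(\ell_n^2/n)^{r/(2r+1)}$.*

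(i) *Uniformly over $r\in[r_1,r_2]$ and $\mathcal M(r,s,K)$,* $\ \mathcal E_n(\tilde p)=O_P(\delta_n(r)+n^{-\gamma})$.

(ii) *Under Assumption D there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat H}\ \sup_{r\in[r_1,r_2]}\ \sup_{M\in\mathcal M(r,s,K)}\mathbb P_M\big[\|\hat H-H_n^M\|_\infty>c\,\delta_n(r)\big]>0 .$$

Theorem 3.3(iii) applies to $\tilde p$ as well, so a single order serves both kinds of estimator. The iterated logarithm arises as in adaptive testing (Spokoiny 1996), and the proof of (ii) follows the mixture argument used there.

## 4. Structural properties and proofs

We argue along an arbitrary sequence of models in $\mathcal M$. Constants $C,c$ depend only on $g$, $s$, $K$, the dimensions and an upper bound for $r$. Enlarging $K$ if necessary, we assume that all orders are at most $Kn^{1/3}$. Inequalities between random quantities are meant to hold with probability tending to one. The word *simultaneously* means that the exceptional events and the $O_P$ and $o_P$ terms do not depend on the order. We write $\|\cdot\|_k$ for the $L^k$ norm and put $\kappa=\min(s/\nu,4)$, so that $\gamma=1-2/\kappa$.

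### 4.1. Autoregressive approximation

For a series $A=\sum_{j\in\mathbb Z}A_jz^j$ on the unit circle, $|A|_1$ and $|A|_2$ are the $\ell^1$ and $\ell^2$ norms of its coefficients, and $|A|_{-r}=\sup_j(1+|j|)^{-r}|A_j|$. Integrals of series are with respect to normalized arc length. The tail $\Phi_{>p}=\sum_{j>p}\phi_jz^j$ satisfies $|\Phi_{>p}|_1\le Kp^{-r}$. The series $R=\sigma^2\Psi\bar\Psi$ has the autocovariances $R(k)$ as coefficients, and $c\le R\le C$ on the circle.

Define
$$\rho_j=(n\sigma^2)^{-1}\sum_{t=1}^n\varepsilon_t\varepsilon_{t-|j|}-1_{[j=0]}.$$
For $j\ge1$ these variables are uncorrelated with variance $1/n$. Given $p\geq 1$, let $p^+$ be the least power of two with $p^+\ge p$, and let $\rho=\sum_{|j|\le2p^+}\rho_jz^j$. Define $\eta=\sum_{|k|\le p^+}\eta_kz^k$ by requiring that
$$\tilde R=R(1+\rho)+\eta$$
has $k$th coefficient $\hat R(k)$ for $|k|\le p^+$.

**Lemma 4.1.** *Simultaneously for $1\le l\le4Kn^{1/3}$ and $1\le p\le Kn^{1/3}$,*
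$$n\sum_{j=1}^l\rho_j^2\le1.1\,l+O_P(1),\qquad |\rho|_2+|\rho|_1^2+|\eta|_1=O_P(1)(p/n)^{1/2},\qquad|\eta|_2=O_P(n^{-1/2}).$$
*In particular, $\sup_{|z|=1}|\tilde R/R-1|=o_P(1)$ simultaneously.*

*Proof.* Let $\Xi_l=n\sum_{j=1}^l\rho_j^2$, which has mean $l$. Expand $\mathrm E\rho_j^2\rho_k^2$ and regard each factor $\varepsilon_t\varepsilon_{t-j}$ as an edge joining $t$ and $t-j$. A term vanishes unless every vertex is met at least twice. The four edges then form either a connected graph, for which there are $O(n)$ choices, or two disjoint double edges. Hence $n^2\mathrm E\rho_j^2\rho_k^2$ is at most $1+C/n$ for $j\ne k$ and at most $C$ for $j=k$. It follows that $\operatorname{var}\Xi_l\le Cl$.

Chebyshev's inequality at the points $l=\lceil1.04^i\rceil$ and the monotonicity of $\Xi_l$ give the first claim. The bounds on $\rho$ follow, since $\rho_0=O_P(n^{-1/2})$, $|\rho|_1^2\le Cp|\rho|_2^2$ and $p^2/n\le C(p/n)^{1/2}$.

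Let $0\le k\le p^+$. Replacing $\bar X$ by $\mu$ changes $\hat R(k)$ by $O(1/n)$ in $L^2$. The sums $\sum_{t=1}^{n-k}\varepsilon_{t-a}\varepsilon_{t+k-b}$ and $\sum_{t=1}^n\varepsilon_t\varepsilon_{t-|k+a-b|}$ differ in at most $C(a+b+k)$ terms. Multiplying by $\psi_a\psi_b/n$ and summing over $a,b$, we obtain
$$\Big\|\hat R(k)-R(k)-\sum_{j\in\mathbb Z}R(j)\rho_{k-j}\Big\|_2\le Cp/n .$$
The truncation of $\rho$ adds at most $Cn^{-1/2}\sum_{|j|>p^+}|R(j)|$. Thus $\|\eta_k\|_2\le C(p/n+p^{-1}n^{-1/2})$, and
$$(n/p)^{1/2}\,\mathrm E|\eta|_1+n^{1/2}\,\mathrm E|\eta|_2\le C(p^{3/2}n^{-1/2}+p^{-1/2}).$$
The series $\eta$ depends only on $p^+$, and the right-hand side has a bounded sum over powers of two up to $2Kn^{1/3}$. ∎

Put $v^{(p)}=\hat\Phi_p\Psi-1$.

**Lemma 4.2.** *The following hold simultaneously for $0\le l\le p\le Kn^{1/3}$.*

(a) $|v^{(p)}|_2\le1.2(p/n)^{1/2}+C|\Phi_{>p}|_2+O_P(n^{-1/2})$.

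(b) *For $p\ge1$,* $\ |v^{(p)}(1)+\sum_{j=1}^p\rho_j|\le Cp^{-r}+O_P(1)(p/n)^{1/2}$.

(c) $c\,|\hat\Phi_l-\hat\Phi_p|_2^2\le\log(\hat\sigma_l^2/\hat\sigma_p^2)\le(1+o_P(1))\,|v^{(l)}-v^{(p)}|_2^2$.

*Proof.* The case $p=0$ is trivial. For $p\ge1$, write $v=v^{(p)}$, $\hat\Phi=\hat\Phi_p$ and $u=\hat\Phi-\Phi+\Phi_{>p}$. Then $u$ lies in the span of $z,\dots,z^p$, and $v=(u-\Phi_{>p})\Psi$.

(a) The Yule–Walker equations give $\int\bar u\hat\Phi\tilde R=0$. Since $\Phi R=\sigma^2\bar\Psi$, it follows that
$$\int|u|^2\tilde R=-\sigma^2\int\overline{u\Psi}\,\rho-\int\bar u\,\Phi\eta+\int\bar u\,\Phi_{>p}\tilde R .$$
The left-hand side is $(1+o_P(1))\sigma^2|u\Psi|_2^2$. The last two terms are bounded by $C|u|_2(|\eta|_2+|\Phi_{>p}|_2)$.

In $\int\overline{u\Psi}\rho$, the lags $j\le1.1p$ contribute at most $|u\Psi|_2\{1.1(p/n)^{1/2}+O_P(n^{-1/2})\}$, by Lemma 4.1. The other lags involve only those $\psi_i$ with $i>p/10$. They contribute at most $Cp^{-1}|u|_2|\rho|_2=|u|_2O_P(n^{-1/2})$. Now use $|u|_2\le K|u\Psi|_2$ and divide by $|u\Psi|_2$.

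(b) From (a) we have $|u|_2+|v|_2\le Cp^{-r}+O_P(1)(p/n)^{1/2}$. Hence $|v|_1\le Cp^{1/2-r}+O_P(1)pn^{-1/2}$ and $|\hat\Phi|_1\le C$. Let $A=\hat\Phi\tilde R/\sigma^2$, so that $A_k=0$ for $1\le k\le p$. Multiplication by $\bar\Phi$ gives the identity
$$v+\rho=\bar\Phi A-1-v\rho-\bar\Phi\hat\Phi\eta/\sigma^2 .\tag{4.1}$$
Also $A=\bar\Psi(1+v)(1+\rho)+\hat\Phi\eta/\sigma^2$, and $\bar\Psi$ has no positive powers. Therefore
$$\sup_{k\ge1}|A_k|\le C(|v|_2+|\rho|_2+|\eta|_2).\tag{4.2}$$
Sum the coefficients of (4.1) over $1\le k\le p$. The term $\bar\Phi A$ contributes at most $\sum_ii|\phi_i|\,\sup_{k\ge1}|A_k|$. The other terms on the right contribute at most $|v|_1|\rho|_1+C|\eta|_1=O_P(1)(p/n)^{1/2}$. Finally,
$$\sum_{k>p}|v_k|\le K|\Phi_{>p}|_1+|u|_2\sum_ii|\psi_i| .$$
These bounds prove (b).

(c) The Yule–Walker equations give $\hat\sigma_p^2=\int|\hat\Phi_p|^2\tilde R\ge(1-o_P(1))\sigma^2$ and
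$$\hat\sigma_l^2-\hat\sigma_p^2=\int|\hat\Phi_l-\hat\Phi_p|^2\tilde R=(1+o_P(1))\sigma^2|v^{(l)}-v^{(p)}|_2^2 .$$
Now apply $1-1/x\le\log x\le x-1$ and $\hat\sigma_l^2\le\hat R(0)\le C$. ∎

Let $P\to\infty$ be deterministic with $P\le Kn^{1/3}$. Call a possibly random order $\hat p\le P$ *regular with bound $P$* if
$$|\hat\Phi_k-\hat\Phi_{\hat p}|_2\le C(k/n)^{1/2}\qquad(\hat p\le k\le P).\tag{4.3}$$
A deterministic order $p\to\infty$ is regular with bound $p$. Every $\hat p\in[\hat p_{\rm AIC},\bar p]$ is regular with bound $\bar p$. This follows from Lemma 4.2(c), because $\log(\hat\sigma_{\hat p}^2/\hat\sigma_k^2)\le\log(\hat\sigma^2_{\hat p_{\rm AIC}}/\hat\sigma_k^2)\le2k/n$.

For a regular order we write $d=\hat\Phi_{\hat p}-\Phi$ and $e=1/\hat\Phi_{\hat p}-\Psi$.

**Lemma 4.3.** *For a regular order, $|d|_2=O_P(1)\,\omega_k$ simultaneously for $\max(\hat p,1)\le k\le P$. Moreover,*
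$$P|d|_2=O_P(1),\qquad |d|_1+|e|_1=O_P(P^{1/2}\omega_P)=o_P(1),$$
$$|e|_2\le C|d|_2,\qquad|e(1)|\le C|d(1)|,\qquad\sum_j(1+j)|e_j|\le CP,\qquad |e|_{-r}=O_P(n^{-1/2}+\omega_P^2).$$

*Proof.* The bound on $|d|_2$ follows from (4.3) and Lemma 4.2(a). We have $P\omega_P\le C$ and $|d|_1\le P^{1/2}|d|_2+KP^{-r}$. A Neumann series now shows that $\hat\Psi=1/\hat\Phi_{\hat p}$ satisfies $|\hat\Psi|_1\le2K$. The identities $e=-d\Psi\hat\Psi$ and $\hat\Psi'=-\hat\Phi_{\hat p}'\hat\Psi^2$ give all the claims except the last.

For the last, note that (4.1) and (4.2) remain valid with $\hat\Phi=\hat\Phi_{\hat p}$, $v=d\Psi$, and with $\rho,\eta,\tilde R$ formed for the order $P$. There are three ranges of $k$.

- For $1\le k\le\hat p$ we have $A_k=0$.
- For $\hat p<k\le P$, $A_k$ is the $k$th coefficient of $(\hat\Phi_{\hat p}-\hat\Phi_k)\tilde R/\sigma^2$. So $|A_k|\le C(k/n)^{1/2}$ by (4.3).
- For $k>P$, (4.2) gives $|A_k|=O_P(\omega_P)\le O_P(1)k^r\omega_P^2$.

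Since $\sum(1+i)^r|\phi_i|\le K$, the $k$th coefficient of $\bar\Phi A$ is $O_P(1)k^r(n^{-1/2}+\omega_P^2)$, simultaneously for $k\ge1$. By Lemma 4.1, the $k$th coefficient of $\rho$ is $O_P(1)(k/n)^{1/2}$. The coefficients of the last two terms of (4.1) are at most $|v|_2|\rho|_2+C|\eta|_2$. Hence $|v|_{-r}=O_P(n^{-1/2}+\omega_P^2)$. Finally, $e=-v\Psi-ve$ gives $|e|_{-r}\le K|v|_{-r}+|v|_2|e|_2$. ∎

### 4.2. The resampled innovations

For $k=1,2$, let $\mathcal C_k$ be the set of $\chi\in C^k(\mathbb R)$ with $|\chi^{(k)}(x)|\le(1+|x|)^{2\nu-k}$. For centred laws we use the weighted Zolotarev distances
$$\zeta_k(F',F)=\sup_{\chi\in\mathcal C_k}\Big|\int\chi\,\mathrm d(F'-F)\Big| .$$

**Lemma 4.4.** *For a regular order, $\int|x|^s\,\mathrm d\hat F=O_P(1)$ and $\zeta_k(\hat F,F)=O_P(1)(|d|_2^k+n^{-\gamma})$ for $k=1,2$.*

*Proof.* Let $x_t=X_t-\mu$ and $y_t=\sum_{j\ge1}d_jx_{t-j}$, and let $\mathbb E_n$ denote the average over $\hat p<t\le n$. The centred residuals are $\varepsilon_t+y_t-\bar y$, where $\bar y=\mathbb E_n(\varepsilon_t+y_t)$. By Doob's inequality, the usual $L^2$ bound for an average of martingale differences applies to $\mathbb E_n$, although $\hat p$ is random.

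Since $P|d|_2=O_P(1)$ and $d_j=-\phi_j$ for $j>P$, we have the implication
$$Z_j\ge0,\quad\sup_j\mathrm EZ_j\le c_n\quad\Longrightarrow\quad\sum_j|d_j|Z_j=O_P(c_n).\tag{4.4}$$
Taking $Z_j=|\mathbb E_nx_{t-j}|$ shows that $\mathbb E_ny_t$ and $\bar y$ are $O_P(n^{-1/2})$.

*Step 1: moments of $y_t$.* Split $y_t=y_t'+y_t''$ according to $j\le P$ or $j>P$. Then $\|y_t''\|_s\le C|\Phi_{>P}|_2\le C|d|_2$. Minkowski's inequality gives
$$(\mathbb E_n|y_t'|^s)^{1/s}=O_P(1)P^{1/2}|d|_2=O_P(1)|d|_2^{1/2}.$$
This proves the first claim. As $\nu\ge2$, it also gives
$$\mathbb E_n|y_t-\bar y|^{2\nu}=O_P(1)(|d|_2^2+n^{-1}).\tag{4.5}$$

Let $W_t=(1+|\varepsilon_t|)^{2\nu-1}$, which is bounded in $L^{\kappa/2}$, and let $\mathbf x_t=(x_{t-1},\dots,x_{t-P})^{\mathsf T}$. Burkholder's inequality in Hilbert space shows that $n^{-1}\sum_{t=1}^n(W_t-\mathrm EW_t)\mathbf x_t\mathbf x_t^{\mathsf T}$ has Frobenius norm $O_P(Pn^{-\gamma})$. The entries of $n^{-1}\sum_{t=1}^n\mathbf x_t\mathbf x_t^{\mathsf T}$ are within $O(n^{-1/2})$ of $R(j-l)$ in $L^2$, so this matrix has operator norm $O_P(1)$. Hence $\mathbb E_nW_ty_t'^2=O_P(1)|d|_2^2(1+Pn^{-\gamma})$. Since $W_t$ is independent of $y_t''$ and $P|d|_2=O_P(1)$, we obtain
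$$\mathbb E_nW_t(y_t-\bar y)^2=O_P(1)(|d|_2+n^{-\gamma})^2.\tag{4.6}$$

*Step 2: the true innovations.* Let $\xi_t$ be either $1$ or $x_{t-j}$ with $j\geq 1$. Put $\pi(z)=F(z)(1-F(z))\le C(1+|z|)^{-s}$. For $\chi\in\mathcal C_1$,
$$\chi(\varepsilon_t)-\mathrm E\chi(\varepsilon_t)=-\int\chi'(z)\{1_{[\varepsilon_t\le z]}-F(z)\}\,\mathrm dz .$$
Bounding the resulting averages in $L^1$ and in $L^2$, we get
$$\mathrm E\sup_{\chi\in\mathcal C_1}\big|\mathbb E_n\{\chi(\varepsilon_t)-\mathrm E\chi(\varepsilon_t)\}\xi_t\big|\le C\int(1+|z|)^{2\nu-1}\min\{\pi(z),(\pi(z)/n)^{1/2}\}\,\mathrm dz\le Cn^{-\gamma}.\tag{4.7}$$
For the last inequality, split the integral at $|z|=n^{1/s}$ and use $s\ne4\nu$.

*Step 3: expansion.* For $\chi\in\mathcal C_1$,
$$|\chi(\varepsilon_t+y_t-\bar y)-\chi(\varepsilon_t)|\le C(W_t|y_t-\bar y|+|y_t-\bar y|^{2\nu}).$$
The Cauchy–Schwarz inequality and (4.5)–(4.7) give the claim for $k=1$.

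For $\chi\in\mathcal C_2$ we may assume $\chi(0)=\chi'(0)=0$, because both laws are centred. Then $\chi,\chi'\in\mathcal C_1$, and
$$|\chi(\varepsilon_t+y_t-\bar y)-\chi(\varepsilon_t)-\chi'(\varepsilon_t)(y_t-\bar y)|\le C(W_t(y_t-\bar y)^2+|y_t-\bar y|^{2\nu}).$$
By (4.4), (4.7) and the bounds on $\mathbb E_ny_t$ and $\bar y$, the average of the linear term is $O_P(n^{-\gamma})$ uniformly in $\chi$. Now (4.5)–(4.7) give the claim for $k=2$. ∎

### 4.3. Normal approximation

Let $U$ be a function of independent variables $(\xi_i)_{i\in\mathbb Z}$. Let $U^i$ be its value when $\xi_i$ is replaced by an independent copy $\xi_i'$, and put $\Delta_iU=U-U^i$. The martingale increments of $U$ are conditional expectations of the $\Delta_iU$. The inequalities of Burkholder and Hölder therefore give, for $1<k<\infty$,
$$\|U-\mathrm EU\|_k^{k\wedge2}\le C\sum_i\|\Delta_iU\|_k^{k\wedge2},\qquad|\operatorname{cov}(U,U')|\le\sum_i\|\Delta_iU\|_k\|\Delta_iU'\|_{k/(k-1)}.\tag{4.8}$$

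Call a model *bounded* if $|\mu|+|\Psi|_1+\int|x|^s\,\mathrm dF$ is at most a given constant. Constants in Sections 4.3 and 4.4 may depend on that constant. For a bounded model put
$$S=N^{-1/2}\sum_{t=1}^N(g(\mathbf X_t)-\theta),\qquad\Sigma_N=\operatorname{cov}(S),\qquad V_N=D\Sigma_ND^{\mathsf T}.$$
With $\psi_j=0$ for $j<0$, define
$$w_j=\sum_{l=0}^{m-1}|\psi_{j+l}|,\qquad a_i=N^{-1/2}\sum_{t=1}^Nw_{t-i},\qquad b_{ij}=N^{-1/2}\sum_{t=1}^Nw_{t-i}w_{t-j}.$$
Then
$$a_i\le CN^{-1/2},\qquad\sum_ia_i\le CN^{1/2},\qquad\sum_jb_{ij}\le Ca_i .$$
Assumption C1 and Hölder's inequality give
$$\|\Delta_iS\|_\kappa\le Ca_i,\qquad\|\Delta_j\Delta_iS\|_\kappa\le Cb_{ij}\quad(j\ne i).\tag{4.9}$$
By (4.8), $|\operatorname{cov}(g(\mathbf X_0),g(\mathbf X_k))|\le C\sum_jw_jw_{j+k}$. Hence $|\Sigma_N-\Sigma|\le C/N$ on $\mathcal M$.

We need a multivariate Berry–Esseen bound that applies to the discrete bootstrap law. For scalar sums, sharp bounds are due to Jirak (2016; 2026), and Kasprzak and Peccati (2023) treat vectors under higher moments. The proof below combines three known devices. These are the difference method of Chatterjee (2008), the self-bounding argument of Schulte and Yukich (2019), and the use of symmetry by Fang and Koike (2022).

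**Lemma 4.5.** *Let $Y$ be a centred function of $(\xi_i)$ with values in a Euclidean space of fixed dimension. Suppose that $\operatorname{cov}(Y)\ge cI$ and that (4.9) holds with $Y$ in place of $S$. If $Z\sim\mathcal N(0,\operatorname{cov}Y)$, then*
$$\delta:=\sup_{\mathcal A\ \mathrm{convex}}|\mathbb P[Y\in\mathcal A]-\mathbb P[Z\in\mathcal A]|\le CN^{-\gamma}.$$

*Proof.* We may assume $\operatorname{cov}(Y)=I$. For a convex set $\mathcal A$ and $0<\tau\le1$, put $c_\tau=(1-\tau^2)^{1/2}$ and $h_\tau(y)=\mathbb P[c_\tau y+\tau Z\in\mathcal A]$. We use two facts from Götze (1991); see Schulte and Yukich (2019, Lemmas 2.1 and 2.2). They are $\mathbb P[\operatorname{dist}(Z,\partial\mathcal A)\le x]\le Cx$ and
$$\delta\le C\sup_{\mathcal A}|\mathrm Eh_\tau(Y)-\mathbb P[Z\in\mathcal A]|+C\tau\qquad(0<\tau\le1/2).\tag{4.10}$$

*Step 1: an identity and a concentration bound.* Write $\Delta_i=\Delta_iY$ and $G_i=\mathrm E[\Delta_i\mid\xi_i',\ \xi_j\ (j\le i)]$. Exchanging $\xi_i$ and $\xi_i'$ exchanges $Y$ and $Y^i$ and reverses the signs of $\Delta_i$ and $G_i$. Integrating $\xi_i'$ out of $G_i$ gives the $i$th martingale increment of $Y$. Hence, for Lipschitz vector fields $u$,
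$$\mathrm E[Y\cdot u(Y)]=\tfrac12\sum_i\mathrm E[G_i\cdot(u(Y)-u(Y^i))].\tag{4.11}$$
In particular, $\Gamma=\frac12\sum_iG_i\Delta_i^{\mathsf T}$ has mean $I$. Let $U_\tau=\sum_i|G_i||\Delta_i|\min(1,|\Delta_i|^2/\tau^2)$.

The map $y\mapsto|y|\min(1,|y|^2/\tau^2)$ is 3-Lipschitz. So resampling the pair $(\xi_j,\xi_j')$ changes $\Gamma$ and $U_\tau$, in $L^{\kappa/2}$, by at most $C(a_j^2+\sum_ia_ib_{ij})\le CN^{-1/2}a_j$. By (4.8),
$$\|\Gamma-I\|_{\kappa/2}+\|U_\tau-\mathrm EU_\tau\|_{\kappa/2}\le CN^{-\gamma}.\tag{4.12}$$

*Step 2: derivatives.* Let $\pi_\tau(y)=\exp\{-\operatorname{dist}(c_\tau y,\partial\mathcal A)/\tau\}$. Differentiating the Gaussian density produces Hermite polynomials of mean zero, and $1_{\mathcal A}$ is constant on balls that miss $\partial\mathcal A$. Therefore
$$|\nabla^kh_\tau(y')|\le Cc_\tau\tau^{-k}\pi_\tau(y)\qquad(1\le k\le4,\ |y'-y|\le\tau).$$
A neighbourhood of $\partial\mathcal A$ is a difference of two convex sets, so $\mathrm E\pi_\tau(Y)\le C(\tau+\delta)$. Take $\tau_0=c_0\delta$, with $c_0\le1/2$ so small that the last term in (4.10) is at most $\delta/2$ at $\tau=\tau_0$. Then $\mathrm E\pi_\tau(Y)\le C\tau$ for $\tau\ge\tau_0$.

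*Step 3: interpolation.* We have $\frac{\mathrm d}{\mathrm d\tau}\mathrm Eh_\tau(Y)=-\tau c_\tau^{-2}J_\tau$, where
$$J_\tau=\mathrm E[Y\cdot\nabla h_\tau(Y)-\operatorname{tr}\nabla^2h_\tau(Y)].$$
Apply (4.11) with $u=\nabla h_\tau$. On $\{|\Delta_i|\le\tau\}$ the trapezoid rule gives
$$u(Y)-u(Y^i)=\tfrac12\{\nabla u(Y)+\nabla u(Y^i)\}\Delta_i+O(c_\tau\tau^{-4}\pi_\tau(Y)|\Delta_i|^3).$$
By the exchange symmetry, $\nabla u(Y^i)$ may be replaced by $\nabla u(Y)$ in the expectation. On $\{|\Delta_i|>\tau\}$ the same symmetry replaces $-u(Y^i)$ by $u(Y)$, and there
$$|G_i\cdot u(Y)|+|G_i\cdot\nabla u(Y)\Delta_i|\le Cc_\tau\tau^{-2}\pi_\tau(Y)|G_i||\Delta_i| .$$
Together with (4.12) and Hölder's inequality, this gives, for $\tau\ge\tau_0$,
$$|J_\tau|\le Cc_\tau\tau^{-2}\,\mathrm E[\pi_\tau(Y)(|\Gamma-I|+U_\tau)]\le Cc_\tau\tau^{-2}(\tau^\gamma N^{-\gamma}+\tau\,\mathrm EU_\tau).$$
Now $\int_0^1c_\tau^{-1}\min(1,x^2/\tau^2)\,\mathrm d\tau\le C\min(1,x)\le Cx^{2\gamma}$, and $2+2\gamma\le\kappa$. Integration over $[\tau_0,1]$ thus yields
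$$|\mathrm Eh_{\tau_0}(Y)-\mathbb P[Z\in\mathcal A]|\le CN^{-\gamma}+C\sum_ia_i^{2+2\gamma}\le CN^{-\gamma}.$$
By (4.10), $\delta\le CN^{-\gamma}+\delta/2$. ∎

**Corollary 4.6.** *Consider a bounded model with $V_N\ge cI$. Suppose that the Jacobian of $f$ is bounded by $K$ and is $K$-Lipschitz on a ball of radius $c$ about $\theta$. Then the Kolmogorov distance between the law of $N^{1/2}(T_n-f(\theta))$ and $\mathcal N(0,V_N)$ is at most $CN^{-\gamma}$.*

*Proof.* Let $Z=N^{-1/2}\sum_{i=1}^NZ_i$, where the $Z_i\sim\mathcal N(0,I_q)$ are independent of each other and of the process. The vector $Y=(DS,S+Z)$ satisfies the assumptions of Lemma 4.5 with $\xi_i=(\varepsilon_i,Z_i)$, even if $\Sigma_N$ is singular. This gives the claim for $DS$.

Outside an event of probability $C/N$, the vector $N^{1/2}(T_n-f(\theta))$ is within $C|S|^2N^{-1/2}$ of $DS$. It therefore suffices to bound, for each coordinate $j$ and real $x$,
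$$\mathbb P\big[|(DS)_j-x|\le C|S|^2N^{-1/2}\big]\le2\,\mathbb P\big[|(DS)_j-x|\le C|S+Z|^2N^{-1/2}\big].$$
Here we used $\mathbb P[|S+Z|\ge|S|\mid S]\ge1/2$. The complement of the last event is a disjoint union of two convex sets in $Y$. So we may replace $Y$ by its Gaussian counterpart at a cost of $CN^{-\gamma}$. Conditioning on the second component then gives the bound $CN^{-1/2}$. ∎

Consider two centred normal laws whose covariances $V,V'$ have eigenvalues in $[c,C]$. Their Kolmogorov distance lies between constant multiples of $\max_j|V_{jj}-V'_{jj}|$ and $|V-V'|$. Kolmogorov distances are also unchanged by a common rescaling. It therefore remains to study $V_N$.

### 4.4. Dependence of the variance on the model

Let $M\in\mathcal M$, and let $M'=(\mu',\Psi+e,F')$ be a bounded model. Primes refer to $M'$, while $D$ and $\beta$ refer to $M$. Put $\zeta_k=\zeta_k(F',F)$ and
$$\delta_0=|\mu'-\mu|+N^{-1}\sum_j(1+j)|e_j| .$$

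**Lemma 4.7.**

(i) $|\theta'-\theta|+|\Sigma_N'-\Sigma_N|\le C(\delta_0+\zeta_1+|e|_2+|e(1)|)$.

(ii) *Under Assumption C2,*
$$|\theta'-\theta|+|D(\Sigma_N'-\Sigma_N)D^{\mathsf T}|\le C\{\delta_0+\zeta_2+|e|_{-r}+|e|_2^2+(|\beta|+|e|_2)|e(1)|\}.$$

(iii) *If $M$ is i.i.d. Gaussian,*
$$|\theta'-\theta|+|D(\Sigma_N'-\Sigma_N)D^{\mathsf T}-2\sigma^2e(1)\beta\beta^{\mathsf T}|\le C(\delta_0+\zeta_1+|e|_2+|e|_1|e(1)|).$$

*Proof.* We change first $\Psi$, then $\mu$, and then $F$.

*Step 1: the filter.* Move along $\Psi+\lambda e$, $0\le\lambda\le1$. All quantities in this step refer to the model at $\lambda$. Let $\mathbf Y_t=(Y_t,\dots,Y_{t+m-1})^{\mathsf T}$ with $Y_t=\sum_je_j\varepsilon_{t-j}$, and let $\bar e_j=\sum_{l<m}|e_{j+l}|$. Write $\nabla g(\mathbf X_t)=L+U_t$ with $\mathrm EU_t=0$. By C1, $L$ is within $C|e|_2$ of its value at $\lambda=0$. With $k=2\nu/(\nu-1)$, we also have $\|\Delta_iU_t\|_k\le Cw_{t-i}$.

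The derivative of $\theta$ in $\lambda$ is $\mathrm EU_t\mathbf Y_t$. By (4.8) it is bounded by $C\sum_j\bar e_jw_j\le C|e|_2$. The derivative of $\Sigma_N$ is $J_1+J_2$ plus its transpose, where
$$J_1=\operatorname{cov}\Big(N^{-1/2}\sum_{t=1}^NL\mathbf Y_t,\,S\Big),\qquad J_2=\operatorname{cov}\Big(N^{-1/2}\sum_{t=1}^NU_t\mathbf Y_t,\,S\Big).$$

For $l<m$, the sums $\sum_t\varepsilon_{t+l-j}$ and $\sum_t\varepsilon_t$ differ in at most $2(j+m)$ terms, and $|\operatorname{cov}(\varepsilon_i,S)|\le CN^{-1/2}$. Hence
$$J_1=e(1)\,L\mathbf 1\,\mathbf v^{\mathsf T}+O(\delta_0),\qquad\mathbf v=\operatorname{cov}\Big(S,N^{-1/2}\sum_{t=1}^N\varepsilon_t\Big),\qquad|\mathbf v|\le C.$$
Moreover $DL\mathbf 1=\beta+O(|e|_2)$. In case (iii), Gaussian integration by parts gives $\mathbf v=\sigma^2L\mathbf 1+O(|e|_1+1/N)$. This accounts for all terms containing $e(1)$.

For $J_2$, use $\Delta_i(U_t\mathbf Y_t)=(\Delta_iU_t)\mathbf Y_t^i+U_t\Delta_i\mathbf Y_t$. The first term has $L^2$ norm at most $Cw_{t-i}|e|_2$. By (4.8) and Young's inequality, $\|\sum_tc_tU_t\|_k^2\le C\sum_tc_t^2$ for all real $c_t$. So the sum over $t$ of the second term has squared $L^2$ norm at most $C\sum_{t=1}^N\bar e_{t-i}^2$. Another application of (4.8) shows that $N^{-1/2}\sum_tU_t\mathbf Y_t$ has variance at most $C|e|_2^2$. Thus $|J_2|\le C|e|_2$, which is enough for (i) and (iii).

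Now assume C2. Since $\varepsilon_i$ is independent of $U_t^iS^i$, we have, entry by entry,
$$\mathrm E[\varepsilon_iU_tS]=\operatorname{cov}(\varepsilon_i\Delta_iU_t,\,S^i)+\operatorname{cov}(U_t,\,\varepsilon_i\Delta_iS).$$
Apply (4.8), treating $(\varepsilon_i,\varepsilon_i')$ as one coordinate. By C2, $\|\varepsilon_i\Delta_j\Delta_iU_t\|_2\le Cw_{t-i}w_{t-j}$ for $j\ne i$. So the first covariance is at most $CN^{-1/2}w_{t-i}$. With the exponents $k$ and $2\nu/(\nu+1)$, the second is at most $C(w_{t-i}a_i+\sum_jw_{t-j}b_{ij})$. Writing $\check w_j=w_{-j}$, we conclude that
$$|J_2|\le C\sum_j\bar e_j\,(w+w*\check w*w)_j .$$
Insert $w\le w^0+\bar e$, where $w^0$ belongs to $M$, and expand the bracket. The terms containing only $w^0$ are summable against $(1+|j|)^r$, and they contribute $C|e|_{-r}$. The other terms have $\ell^2$ norm at most $C|e|_2$, and they contribute $C|e|_2^2$. The same bound holds for the derivative of $\theta$.

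*Step 2: the mean.* By (4.8), $N^{-1/2}\sum_t\nabla g(\mathbf X_t)\mathbf 1$ has bounded variance. Hence $\theta$ and $\Sigma_N$ have bounded derivatives in $\mu$.

*Step 3: the innovation law.* Change the law of $\varepsilon_i$ from $F$ to $F'$ for $i=n,n-1,\dots$ in turn. Because $\sum_ia_i<\infty$, the resulting means and covariances converge to those of $M'$. At stage $i$, write $N^{-1/2}\sum_tg(\mathbf X_t)=S_0+B(\varepsilon_i)$, where $S_0$ is the value at $\varepsilon_i=0$. The pair $(S_0,B(\cdot))$ is independent of $\varepsilon_i$.

Take $k=1$, or $k=2$ under C2. For $0\le l\le k$ and $j\ne i$,
$$\|B^{(l)}(x)\|_2\le Ca_i(1+|x|)^{\nu-l},\qquad\|\Delta_jB^{(k)}(x)\|_2\le Cb_{ij}(1+|x|)^{\nu-k}.$$
The covariance matrix depends on the law of $\varepsilon_i$ only through the integrals of the three functions
$$\operatorname{cov}(S_0,B(x)),\qquad \mathrm EB(x)B(x)^{\mathsf T},\qquad \mathrm EB(x),$$
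and the last integral enters quadratically. By (4.8) and the bounds above, stage $i$ changes the covariance by at most $C(a_i^2+\sum_ja_jb_{ij})\zeta_k$. It changes the mean of $N^{-1}\sum_tg(\mathbf X_t)$ by at most $CN^{-1/2}a_i\zeta_k$. Both bounds sum over $i$ to at most $C\zeta_k$. ∎

**Proposition 4.8.** *For a regular order $\hat p$ with bound $P$,*
$$\mathcal E_n(\hat p)=O_P(1)\{|d(1)|+|d|_2+n^{-\gamma}\}.\tag{4.13}$$
*Under Assumption C2,*
$$\mathcal E_n(\hat p)=O_P(1)\{(|\beta|+\omega_P)|d(1)|+\omega_P^2+n^{-\gamma}\}.\tag{4.14}$$

*Proof.* By Lemmas 4.3 and 4.4, the model $M^*$ is bounded with a constant that is $O_P(1)$, and $\delta_0=O_P(n^{-1/2})$. Lemma 4.7(i) gives $\theta^*-\theta=o_P(1)$, so that $|D^*-D|\le K|\theta^*-\theta|$. Lemmas 4.3, 4.4 and 4.7 now bound $|V_N^*-V_N|$ by the right-hand sides of (4.13) and (4.14). In particular $V_N^*\ge cI$, and Corollary 4.6 applies to both $M$ and $M^*$. ∎

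### 4.5. Proofs of the main results

*Proof of Theorem 3.1.* We have $d=v^{(p)}\Phi$, and $\sum_{j=1}^p\rho_j$ has variance $p/n$. Lemma 4.2 therefore gives $|d(1)|+|d|_2=O_P(\omega_p)$. Apply Proposition 4.8 with $P=p$, noting that $p/n=O(n^{-1/2})$. ∎

The lower bounds use one family of alternatives. Let $M_k$ be the model $M_0$ of Assumption D with its filter replaced by
$$\Psi=1+Q,\qquad Q(z)=\frac\alpha k\sum_{j=k+1}^{2k}z^j,\qquad\alpha=c_0k^{-r}.$$
Then $Q(1)=|Q|_1=\alpha$, $|Q|_2^2=c_0^2k^{-2r-1}$ and $\sum(1+j)^r|Q_j|\le3^rc_0$. Take $c_0$ small and $k$ large. A Neumann series and Lemma 4.7(i), with $N\to\infty$, show that $M_k\in\mathcal M(r,s,K)$.

These models are Gaussian, so all preceding results apply to them with $\gamma=1/2$. Suppose that $k\to\infty$, $k=O(n^{1/3})$ and $\alpha n^{1/2}\to\infty$. Lemma 4.7(iii) and Corollary 4.6 then give, with $\beta$ taken at $M_0$,
$$V_N(M_k)-V_N(M_0)=2\sigma^2\alpha\beta\beta^{\mathsf T}+o(\alpha),\qquad\|H_n^{M_k}-H_n^{M_0}\|_\infty\ge c_1\alpha.\tag{4.15}$$

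Under $M_k$ the sample has covariance matrix $\sigma^2(I+B_k)$, where $B_k$ is the Toeplitz matrix with symbol $Q+\bar Q+Q\bar Q$. Its operator norm is at most $3\alpha$, and $\|B_k\|_F^2\le9n|Q|_2^2$. A Gaussian integral shows that the likelihood ratios $\Lambda_k$ with respect to $M_0$ satisfy
$$\mathrm E_0\Lambda_k\Lambda_{k'}=\det(I-B_kB_{k'})^{-1/2},\qquad\mathrm E_0\Lambda_k^2\le\exp(9n|Q|_2^2).\tag{4.16}$$

*Proof of Theorem 3.2.* We use Le Cam's two-point method. It suffices to find two models whose sample laws have total variation distance bounded away from one, and whose functions $H_n$ are separated by the stated rate.

(i) Take $M_0$ and $M_k$ with $k=\lceil n^{1/(2r+1)}\rceil$. Then $n|Q|_2^2\le c_0^2$, and (4.15) and (4.16) apply.

(ii) Take $\mu=0$ and $\Psi=1$, and compare $F_0=\mathcal N(0,1)$ with a law $F_1$. Let $\lambda$ be a large constant. For both estimators, $V_N$ equals $\mathrm E\varepsilon_t^{2\nu}$ plus a polynomial in lower moments, and it is positive under $F_0$.

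If $s>4\nu$, let $F_1=\mathcal N(0,1+\lambda n^{-1/2})$. The Kullback–Leibler divergence of the sample laws is at most $\lambda^2$, and $V_N$ is multiplied by $(1+\lambda n^{-1/2})^\nu$.

If $s<4\nu$, let $F_1$ be $F_0$ with probability $1-\lambda/n$, and $\pm(n/\lambda)^{1/s}$ with probability $\lambda/(2n)$ each. The sample law under $F_1$ dominates $(1-\lambda/n)^n$ times the sample law under $F_0$. The $s$th moment increases by at most one. The moments of order below $2\nu$ change by $o(n^{-\gamma})$, so $V_N$ increases by $(1+o(1))(\lambda/n)^\gamma$.

In both cases the constant in Corollary 4.6 does not depend on $\lambda$ once $n$ is large. For large $\lambda$, the change in variance therefore dominates the error of normal approximation. ∎

*Proof of Theorem 3.3.* Write $\hat p=\hat p_{\rm AIC}$. If $\hat p>l$, then $2(\hat p-l)/n\le\log(\hat\sigma_l^2/\hat\sigma_{\hat p}^2)$. Lemma 4.2(a) and (c) give
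$$(2\hat p)^{1/2}-(2l)^{1/2}\le1.3\,\hat p^{1/2}+Cl^{1/2}+Cn^{1/2}|\Phi_{>l}|_2+O_P(1).$$
Since $\sqrt2>1.3$, we obtain for every $l\ge0$
$$\hat p_{\rm AIC}\le C(l+n|\Phi_{>l}|_2^2)+O_P(1).\tag{4.17}$$
In particular, $\hat p_{\rm AIC}\le l_n:=\lceil Cn^{1/(2r+1)}\rceil$.

(i) Let $k=\lceil n^{1/(2r+2)}\rceil$. If $\hat p\le k$, then Lemma 4.3 gives $|d|_2=O_P(\omega_k)$, and (4.3) gives
$$|d(1)|\le k^{1/2}|\hat\Phi_{\hat p}-\hat\Phi_k|_2+|\hat\Phi_k(1)-\Phi(1)|=O_P(kn^{-1/2}+\omega_k).$$
If $k<\hat p\le l_n$, use the Rademacher–Menshov inequality, which gives
$$\max_{p\le l_n}\Big|\sum_{j=1}^p\rho_j\Big|=O_P((l_n/n)^{1/2}\log n).$$
Lemma 4.2 then yields $|d(1)|+|d|_2=O_P(k^{-r}+n^{-r/(2r+1)}\log n)$. In both cases the bound is $O_P(n^{-r/(2r+2)})$, and (4.13) applies.

(ii) Take $M_k$ with the same $k$. Then $\alpha\sim c_0kn^{-1/2}$ and $|\Phi-1|_2\le2c_0(k/n)^{1/2}$. In the next three bounds, $C$ does not depend on $c_0$. By (4.17) with $l=0$, we have $\hat p\le Cc_0^2k$. Lemma 4.2(a) then gives $|\hat\Phi_{\hat p}-1|_2\le Cc_0(k/n)^{1/2}$. Therefore
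$$|\hat\Phi_{\hat p}(1)-1|\le\hat p^{1/2}|\hat\Phi_{\hat p}-1|_2\le Cc_0\alpha .$$
For small $c_0$, the filter $\hat\Psi=1/\hat\Phi_{\hat p}$ thus satisfies $|\hat\Psi(1)-1|\le\alpha/2$.

By Lemmas 4.3 and 4.4, $|\hat\Psi-1|_1=o_P(1)$ and $|\hat\Psi-1|_2+\zeta_1(\hat F,F)=o_P(\alpha)$. Lemma 4.7(iii), applied to $M_0$ and $M^*$, gives
$$V_N^*-V_N(M_0)=2\sigma^2(\hat\Psi(1)-1)\beta\beta^{\mathsf T}+o_P(\alpha).$$
Comparison with (4.15) shows that a diagonal entry of $V_N(M_k)-V_N^*$ exceeds $c\alpha$. Corollary 4.6 completes the proof of (ii).

(iii) Any such order is regular with bound $P=\bar p$, and $\omega_P=O(n^{-1/3})$. By Lemma 4.3, $\omega_P|d(1)|=O_P(P^{1/2}\omega_P^2)=O_P(n^{-1/2})$. Apply (4.14). ∎

*Proof of Theorem 3.4.* (i) Write
$$\sum_{j=1}^p\rho_j=(n\sigma^2)^{-1}\sum_{t=1}^n\varepsilon_t(\varepsilon_{t-1}+\dots+\varepsilon_{t-p}),$$
and cut the sum over $t$ into blocks of length $p$. The odd-numbered blocks are independent, and so are the even-numbered ones. Each block has $L^3$ norm at most $Cp/n$, and each of the two halves has variance between $cp/n$ and $p/n$. The classical Berry–Esseen theorem gives
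$$\mathbb P\Big[\Big|\sum_{j=1}^p\rho_j\Big|>4\ell_n(p/n)^{1/2}\Big]\le4(\log n)^{-2}+C(p/n)^{1/2}.$$
The sum of these bounds over powers of two $p\le\bar p$ tends to zero.

Let $k_0$ be the least power of two with $Ck_0^{-r}\le\frac12\ell_n(k_0/n)^{1/2}$, where $C$ is the constant in Lemma 4.2(b). Then $k_0\le\bar p$ for large $n$, and $k_0^{-r}+\ell_n(k_0/n)^{1/2}\le C\delta_n(r)$. By Lemma 4.2(b), $|v^{(p)}(1)|\le5\ell_n(p/n)^{1/2}$ for all powers of two $p\in[k_0,\bar p]$. Since $\hat\Phi_p(1)=\Phi(1)(1+v^{(p)}(1))$, all these $p$ satisfy (3.1).

If $\tilde p\le k_0$, then (3.1) with $k=k_0$ gives $|d(1)|\le C\delta_n(r)$, and Lemma 4.3 gives $|d|_2=O_P(\omega_{k_0})$.

If $\tilde p>k_0$, minimality forces $\tilde p/2<\hat p_{\rm AIC}\le l_n$. The sum of $|\sum_{j=1}^p\rho_j|$ over powers of two $p\le2l_n$ has mean at most $C(l_n/n)^{1/2}$. So Lemma 4.2 gives $|d(1)|+|d|_2=O_P(k_0^{-r}+(l_n/n)^{1/2})$.

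In both cases (4.13) gives the result.

(ii) Let $\mathcal K$ be the set of powers of two of the form $k=(n/\ell_n^2)^{1/(2r+1)}$ with $r\in[r_1,r_2]$. It has at least $c\log n$ elements. For each $k\in\mathcal K$, form $M_k$ with the corresponding $r$. Then $\alpha=c_0\delta_n(r)$ and $n|Q|_2^2=c_0^2\ell_n^2$.

By (4.16), $\mathrm E_0\Lambda_k^2\le(\log n)^{9c_0^2}=o(|\mathcal K|)$ for small $c_0$. For $k\ne k'$, the corresponding polynomials $Q$ have disjoint supports, and so
$$|\operatorname{tr}B_kB_{k'}|+\|B_kB_{k'}\|_F^2\le C\ell_n^2\,\delta_n(r_1)\to0 .$$
Hence $\mathrm E_0\Lambda_k\Lambda_{k'}\to1$ uniformly over $k\neq k'$. It follows that the uniform mixture of the sample laws under the $M_k$ approaches the sample law under $M_0$ in total variation.

Put $c=c_0c_1/3$, and consider the event $\|\hat H-H_n^{M_0}\|_\infty\le c\,\delta_n(r_2)$. If its probability under $M_0$ is below $1/2$, the required bound holds at $M_0$ with $r=r_2$. Otherwise the event has probability at least $1/2-o(1)$ under some $M_k$. On this event, (4.15) gives $\|\hat H-H_n^{M_k}\|_\infty>c\,\delta_n(r)$ for the value of $r$ belonging to $k$. ∎
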